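# ListBO: Minimax Regret of Matérn Bayesian Optimization with Weak Incremental Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An advisor for Bayesian optimization, such as a large language model (LLM), can be scored by how much of the surrogate's error its disagreement explains. We determine what this predictive value is worth for optimization. Suppose that, against every mean the optimizer submits, the disagreement explains in expectation a fraction $\rho$ of the squared error under the uniform distribution. Its coefficient is unknown and may change sign between calls. Let $\rho<1/2$ with $1/\rho$ not an integer, and put $k=\lfloor1/\rho\rfloor$. On a Matérn-$\nu$ RKHS ball in dimension $d$ with Gaussian noise, the minimax simple regret is the advice-free rate with $d$ replaced by $d\frac{k-1}{k+1}$. For cumulative regret, up to logarithmic factors, $d$ is replaced by $\min\{d,(d+\nu)\frac{k-1}{k+1}\}$. If every single response explains a fraction $\rho$, the factor $\frac{k-1}{k+1}$ can be replaced by $1/3$ however small $\rho$ is, and no smaller factor works for all $\rho$. The upper bounds rest on a dimension-free packing theorem in Hilbert space. The lower bounds use advisors that have the promised value while ignoring the objective.

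## 1 Introduction

Bayesian optimization (BO) searches for the minimum of an expensive function with the help of a surrogate, usually a Gaussian process (GP) (Srinivas et al., 2010). Its cost grows quickly with dimension. On a Matérn-$\nu$ class in $d$ variables, accuracy $\epsilon$ requires at least order $\epsilon^{-2-d/\nu}$ noisy evaluations (Scarlett et al., 2017). LLM predictions have been proposed as a way to lower this cost (Liu et al., 2024; Chang et al., 2025).

CaliBO (Anonymous, 2027) scores such advice by its *incremental value*. It regresses the GP's residual on the LLM–GP disagreement and accepts a coefficient of either sign. Its theory limits the harm that advice can do and leaves open whether advice helps. Its experiments include a constant advisor that explains the GP's error and still makes the search worse. This raises the question we study: *how much optimization does a given amount of incremental predictive value guarantee?*

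We answer it for advisors whose value persists as the mean is revised. The answer is a staircase in $\rho$ (Table 1).

**Table 1:** Worst-case number of evaluations for simple regret $\epsilon$, ignoring constants and logarithms. The last row is an upper bound whose exponent is sharp as $\rho\to0$.

| Incremental value | Evaluations | For $\nu=5/2$, $d=10$ |
|---|---|---|
| No advisor | $\epsilon^{-2-d/\nu}$ | $\epsilon^{-6}$ |
| Expected, $\frac1{k+1}<\rho<\frac1k$, $k\ge2$ | $\epsilon^{-2-\frac{k-1}{k+1}d/\nu}$ | $\epsilon^{-6+8/(k+1)}$ |
| Expected, $\frac14<\rho<\frac13$ | $\epsilon^{-2-d/(2\nu)}$ | $\epsilon^{-4}$ |
| Expected, $\frac13<\rho<\frac12$ | $\epsilon^{-2-d/(3\nu)}$ | $\epsilon^{-10/3}$ |
| In every response, any $\rho>0$ | $\epsilon^{-2-d/(3\nu)}$ | $\epsilon^{-10/3}$ |

The paper makes three contributions.

- **Minimax rates.** For $\rho<1/2$ with $1/\rho$ not an integer, we prove matching upper and lower bounds for simple regret on Matérn classes and finite pools. We also determine the cumulative regret exponent on Matérn classes.
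- **An optimal procedure.** ListBO attains the improved Matérn rates with $o(T)$ advisor calls for $T$ evaluations. For simple regret, a variant needs no knowledge of $\rho$ and keeps the advice-free rate under arbitrary advice.
- **A geometric explanation.** At any resolution, the objectives that an advisor of value $\rho$ can leave unresolved are, up to a constant, no more numerous than the points of a $(k-1)$-dimensional grid. The constant does not depend on the dimension of the function space.

## 2 Related Work

**Predictions in BO.** CaliBO bounds the regret of an idealized variant by the GP-LCB bound plus a nonnegative advice term. Chen & Tong (2026) improve the constant in the GP-UCB bound using a fixed predictor that is jointly Gaussian with the objective. Huang et al. (2026) reduce the noise variance with paired auxiliary observations. Our advisor obeys no joint model, but it must respond usefully to revised means. This is what allows the exponent to change.

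**Boosting and hints.** Correlation with the current residual is the weak-learning condition of regression boosting (Friedman, 2001; Duffy & Helmbold, 2002). We impose it under one distribution, as Feldman (2010) does for classification. Our first stage is ordinary boosting. It gives $L^2$ error of order $T^{-1/2}$, which is the size of the bumps hidden in the advice-free lower bound, so that guarantee alone gives no faster optimization. Brukhim & Hazan (2021) boost online learners under bandit feedback. Dekel et al. (2017) show that weak hints of known sign improve rates in online linear optimization. The idea of extracting a list from an untrusted source and resolving it with trusted data appears in Charikar et al. (2017).

**Angles in large sets.** Harangi et al. (2013) prove that Euclidean sets of dimension above one contain nearly right angles. We borrow their Ramsey argument for nearly regular simplices. In a fixed finite dimension, our packing theorem reduces to the classical cone criterion for Lipschitz graphs (Mattila, 1995, Chapter 15). We need a constant that is independent of the ambient dimension.

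## 3 Method

### 3.1 Problem Setting and Incremental Value

The optimizer minimizes $f\in\mathcal F$ using $T$ evaluations $y_t=f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$. We consider two classes, both with $|f|\le1$.

- The *Matérn class* is the unit ball of the reproducing kernel Hilbert space (RKHS) of a fixed unit-variance Matérn-$\nu$ kernel on $\mathcal X=[0,1]^d$, where $\nu>0$.
- The *finite pool* is $\mathcal F=[-1,1]^K$ on $\mathcal X=\{1,\dots,K\}$.

Let $Q$ be uniform on $\mathcal X$. Unmarked norms and inner products are those of $H=L^2(Q)$.

At any time the optimizer may *call* the advisor by submitting a mean $\mu\in H$. It receives a prediction $\mu_{\rm adv}\in H$, with disagreement $\Delta=\mu_{\rm adv}-\mu$. The incremental value of the response is

$$v=1-\frac{\min_{\theta\in\mathbb R}\|f-\mu-\theta\Delta\|^2}{\|f-\mu\|^2}=\frac{\langle\Delta,f-\mu\rangle^2}{\|\Delta\|^2\,\|f-\mu\|^2},\tag{1}$$

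with $v=1$ if $\mu=f$. This is the achievable risk reduction of CaliBO's Proposition 1, taken under $Q$ and divided by the noise-free risk. We normalize $\|\Delta\|=1$, replacing a zero disagreement by any unit vector.

**Assumption 1 (Persistent incremental value).** *At every call, $\mathbb E[v\mid\text{past}]\ge\rho$, where the past includes the submitted mean.*

Such an advisor has *value $\rho$*. It is *reliable* if $v\ge\rho$ almost surely at every call. Its responses may otherwise depend on $f$ and the past in any way.

The simple regret of a recommendation $\hat x$ is $\mathbb Ef(\hat x)-\min f$. The cumulative regret is $\mathbb E\sum_t(f(x_t)-\min f)$. Their minimax values are $\mathsf{SR}_T(\rho)$ and $\mathsf{CR}_T(\rho)$. The infimum is over optimizers making any finite number of calls, and the supremum is over $f\in\mathcal F$ and advisors of value $\rho$ for $f$.

Throughout, $k=\lfloor1/\rho\rfloor$. Constants $C$ may depend on $\rho$, $d$ and the kernel, but not on $T$ or $K$.

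### 3.2 Repeated Calibration

Start from $\mu_0=0$ and put $\lambda=1-\rho/2$. In step $j$, call the advisor at $\mu_{j-1}$ to obtain $\Delta_j$. Evaluate $n_j=\lceil4\lambda^{-j}/\rho\rceil$ fresh points drawn from $Q$, and set

$$\hat\theta_j=\frac1{n_j}\sum_{i=1}^{n_j}y_i\Delta_j(x_i)-\langle\mu_{j-1},\Delta_j\rangle,\qquad\mu_j=\mu_{j-1}+\hat\theta_j\Delta_j.\tag{2}$$

Take as many steps as a budget of $n$ evaluations allows. The error then has order $n^{-1/2}$, and noise hides the sign of further corrections.

### 3.3 Decoding a List Without Evaluations

ListBO continues by following both signs, which produces a list of candidate functions. It uses the advisor itself to shorten this list.

Suppose $k+1$ candidates lie in nearly orthogonal directions from some mean. By Bessel's inequality, the values that a response has for these candidates sum to at most about one. Since $(k+1)\rho>1$, repeated calls at that mean rule out one candidate. Appendix A specifies this routine, called Decode.

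### 3.4 Searching the List

Each listed function is projected onto $\mathcal F$ in $H$, and a minimizer of the projection becomes an arm. The remaining $T-n$ evaluations run the bandit algorithm MOSS (Audibert & Bubeck, 2009) on these arms. The recommendation is a uniformly random one of those plays.

## 4 Theory

All proofs are in Appendix B.

**What incremental value is worth.**

**Theorem 1 (Matérn rates).** *Let $0<\rho<1/2$ with $1/\rho$ not an integer, and set*

$$\alpha=\frac{k-1}{k+1},\qquad d_{\rm s}=\alpha d,\qquad d_{\rm c}=\min\{d,\ \alpha(d+\nu)\}.$$

*On the Matérn class, as $T\to\infty$,*

$$\mathsf{SR}_T(\rho)\asymp T^{-\frac{\nu}{2\nu+d_{\rm s}}},\qquad\mathsf{CR}_T(\rho)\asymp T^{\frac{\nu+d_{\rm c}}{2\nu+d_{\rm c}}}.$$

*When $\alpha(d+\nu)>d$, the second relation is asserted only up to logarithmic factors. The upper bounds use $o(T)$ calls and hold for every $\rho\le1/2$.*

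Thus every positive value improves the simple regret exponent. The cumulative exponent improves exactly when $(k-1)\nu<2d$. The two differ because calibration may have to evaluate poor points.

**Theorem 2 (Finite pools).** *Let $\rho$ and $\alpha$ be as in Theorem 1. For $K\ge K_0(\rho)$ and $T\ge K^\alpha$, the finite pool has $\mathsf{SR}_T(\rho)\asymp\sqrt{K^\alpha/T}$.*

**What reliability adds.**

**Theorem 3 (Reliable advisors).** *Restrict the supremum to reliable advisors. For every $\rho>0$, the upper bounds of Theorems 1 and 2 hold with $\alpha=1/3$. For every $\alpha\in(0,1/3)$, there is $\rho>0$ for which their lower bounds hold with that $\alpha$.*

**What must be known in advance.**

**Corollary 4 (Adaptation and robustness).** *Fix a Matérn class and any advice-free optimizer $\mathcal B$. A single optimizer, given neither $\rho$ nor whether the advisor is reliable, attains the simple regret upper bounds of Theorems 1 and 3 on this class. Under an arbitrary advisor, its simple regret is at most that of $\mathcal B$ with $\lfloor T/4\rfloor$ evaluations, plus $O(T^{-1/2})$.*

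**Why the list stays short.** A set is *$\sigma$-separated* if its distinct points are at distance at least $\sigma$.

**Theorem 5 (Dimension-free packing).** *Let $m\ge1$ be an integer and $\gamma\in(0,1]$. Let $S$ be a finite $\sigma$-separated subset of a real Hilbert space, of diameter at most $R$, where $R\ge\sigma$. Suppose that:*

*(a) every subset of $S$ whose largest distance is at most $64/\gamma^2$ times its smallest has at most $D$ points;*

*(b) each $g\in S$ has an orthogonal projection $P_g$ of rank at most $m$ with $\|P_g(g'-g)\|\ge\gamma\|g'-g\|$ for all $g'\in S$.*

*Then $|S|\le C(m,\gamma,D)\,(R/\sigma)^m$.*

Pruned lists satisfy these conditions with $m=k-1$, and with $m=1$ for reliable advisors. This gives a guarantee that requires no smoothness.

**Proposition 6 (List accuracy).** *Let $\rho\le1/2$, $|f|\le1$ and $\dim H\ge k+1$. Put $m=k-1$, or $m=1$ in the reliable case. For $n\ge1$ and $L\ge2$, ListBO builds a list $\mathcal L$ of at most $CL$ functions using at most $n$ evaluations and $O(\log n+L\log^2L)$ calls. Under the corresponding assumption on the advisor,*

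$$\mathbb E\min_{g\in\mathcal L}\|f-g\|\le C\,n^{-1/2}L^{-1/m}.$$

On a finite pool, this error costs at most order $\sqrt{K/T}\,L^{-1/m}$, and searching the list costs order $\sqrt{L/T}$. The two balance at $L=K^{m/(m+2)}$, which explains the exponent $\alpha$.

## 5 Discussion and Limitations

**Explaining error without ranking candidates.** The advisors in our lower bounds respond identically for every objective in a large family, yet have value $\rho$ for each. Advice of the kind CaliBO observed, predictive but uninformative, therefore limits every optimizer. The upper bounds show how far this can go: the family cannot be too large, and the rest of the search can be eliminated.

**Limitations.** Assumption 1 is demanding. It must hold for means very close to $f$ and for means built only to test the advisor. We have not checked it for any LLM, and we report no experiments. The upper bounds concern ListBO and do not apply to CaliBO's acquisition rule. They treat advice as a function on the whole domain and count only evaluations and calls. Their constants involve Ramsey numbers, so they say little about small budgets.

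The lower bounds concern value measured under the fixed distribution $Q$. We do not determine the exponent when $1/\rho$ is an integer, or the exact exponent for reliable advisors at a fixed $\rho$. Corollary 4 covers simple regret only.

## 6 Conclusion

Incremental value that persists against revised means changes the rate of Bayesian optimization, even when its sign is unknown. On Matérn classes, an expected value strictly between $1/(k+1)$ and $1/k$, with $k\ge2$, multiplies the dimension in the simple regret rate by $(k-1)/(k+1)$. No optimizer can guarantee more from this assumption.

## References

Anonymous. CaliBO: Calibrating incremental LLM advice for Bayesian optimization. Under review at *ICLR*, 2027.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

N. Brukhim and E. Hazan. Online boosting with bandit feedback. *ALT*, 2021.

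C.-Y. Chang, M. Azvar, C. Okwudire, and R. Al Kontar. LLINBO: Trustworthy LLM-in-the-loop Bayesian optimization. arXiv:2505.14756, 2025.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

X. J. Chen and Y. Tong. Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315, 2026.

O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NeurIPS*, 2017.

N. Duffy and D. Helmbold. Boosting methods for regression. *Machine Learning*, 47, 2002.

V. Feldman. Distribution-specific agnostic boosting. *Innovations in Computer Science*, 2010.

J. H. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29, 2001.

V. Harangi, T. Keleti, G. Kiss, P. Maga, A. Máthé, P. Mattila, and B. Strenner. How large dimension guarantees a given angle? *Monatshefte für Mathematik*, 171, 2013.

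W. Huang, Q. Feng, R. Zhu, and C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.

M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

T. Liu, N. Astorga, N. Seedat, and M. van der Schaar. Large language models to enhance Bayesian optimization. *ICLR*, 2024.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

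E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

## A Algorithm Details

Set $\eta=\frac13\big(\rho-\frac1{k+1}\big)>0$, and let $m$ be as in Proposition 6. Functions $g_0,\dots,g_k$ form a *$\sigma$-frame* with *apex* $\mu'\in H$ if the unit vectors $u_i=(g_i-\mu')/\|g_i-\mu'\|$ satisfy

$$|\langle u_i,u_j\rangle|\le\eta\quad(i\ne j),\qquad\text{and}\qquad\|g_i-\mu'\|\ge\eta\sigma/2\quad\text{for all }i.$$

**Algorithm 1: Decode$(\mu,R,\delta,\zeta)$**, for $0<\delta<R$ and $0<\zeta<1$.

Put $N=(R/\delta)^m$ and $b=\lceil C_0\log(2N/\zeta)\rceil$, with $C_0=C_0(\rho)$ sufficiently large. Let $h$ be the least integer with $(1-\rho/2)^{h/2}\le\eta^2/8$. Start from $S_0=\{\mu\}$. For $j=0,\dots,\lceil\log_2(R/\delta)\rceil-1$, set $r=2^{-j}R$ and $\sigma=r/4$, and do the following.

1. **Branch.** For each $g\in S_j$, grow $b$ binary trees of depth $h$ with root $(g,r)$. At a node $(g',r')$, call the advisor at $g'$ and create the children $\big(g'\pm\sqrt{\rho/2}\,r'\Delta,\ \sqrt{1-\rho/2}\,r'\big)$. Let $S$ be the set of leaf functions within $2R$ of $\mu$.
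2. **Prune.** While $S$ contains a $\sigma$-frame, call the advisor $b$ times at its apex. Score $g_i$ by the average of $\langle\Delta,u_i\rangle^2$, and delete one member of lowest score.
3. **Reliable case only.** For each $g\in S$, call the advisor at $g$. Delete every $g'\in S$ with $\|g'-g\|\ge\sigma$ and $|\langle\Delta,g'-g\rangle|<\frac12\sqrt\rho\,\|g'-g\|$.
4. **Thin.** Let $S_{j+1}$ be a maximal $\sigma$-separated subset of $S$.

Return the last list.

**Algorithm 2: ListBO$(T,n,L)$.**

1. Run Section 3.2 with budget $n$, and let $\mu$ be the final mean.
2. Put $R=\sqrt{32/(\rho^2n)}$, $\zeta=L^{-1/m}$ and $\delta=\zeta R$. Let $\mathcal L$ consist of $\mu$ and the outputs of Decode$(\mu,2^lR,3^l\delta,\zeta)$ for all integers $l\ge0$ with $3^l\delta<2^lR$.
3. Search $\mathcal L$ as in Section 3.4.

## B Theoretical Analysis

### B.1 Dimension-Free Packing

The idea is to learn the projections $P_g$ one direction at a time. Wherever the directions found so far fail to separate points, we gain a new direction, and this can happen only boundedly often.

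*Proof of Theorem 5.* We prove the following claim by downward induction on the integer $j\ge0$.

> There is $C_j=C_j(m,\gamma,D)$ with this property. Let $U\subseteq S$ have diameter at most $R'$, where $R'\ge\sigma$. Suppose some subspace $W$ of dimension at most $j$ satisfies $\operatorname{tr}(P_gP_W)\ge j\gamma^2/8$ for every $g\in U$. Then $|U|\le C_j(R'/\sigma)^m$.

The case $j=0$ is the theorem. For $j>8m/\gamma^2$ the set $U$ is empty, because $\operatorname{tr}(P_gP_W)\le m$. Assume the claim for $j+1$, and put $c=\gamma/8$.

*Step 1 (a common map).* Identify the range of $P_g$ with a subspace of $\mathbb R^m$, so that $A_g=P_gP_W$ maps into $\mathbb R^m$. These maps lie in the operator-norm unit ball of a space of dimension at most $jm$. That ball has a $c$-net of size at most $(1+2/c)^{jm}$. At the cost of this factor, we may assume that one map $A$, with $\|A\|\le1$, satisfies $\|A_g-A\|\le c$ for all $g\in U$.

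*Step 2 (clusters).* Call a pair $g,g'\in U$ *collapsed* if $|A(g'-g)|<2c\|g'-g\|$. Let $r(g)$ be the largest distance from $g$ to a collapsed partner, or $\sigma/2$ if it has none.

Repeatedly choose a remaining point $g_i$ with the largest $r_i=r(g_i)$, and remove the cluster $U_i$ of remaining points within $cr_i$ of it. The clusters partition $U$. For $i<l$ we have $r_i\ge r_l$ and $\|g_i-g_l\|>cr_i$.

*Step 3 (volume).* Let $B_i\subset\mathbb R^m$ be the ball of radius $c^2r_i$ about $Ag_i$. If $i<l$ and $\|g_i-g_l\|>r_l$, the pair is not collapsed. Then $|A(g_i-g_l)|>2c^2r_i$, so $B_i$ and $B_l$ are disjoint. Intersecting balls therefore satisfy

$$cr_i<\|g_i-g_l\|\le r_l.$$

Consider all balls containing a given point, and let $i$ be their least index. Each has $r_l>cr_i$, so the distances between the corresponding points $g_l$ lie in $(c^2r_i,r_i]$. By (a), there are at most $D$ of them. Every ball lies within $2R'$ of $Ag_1$. Comparing volumes gives

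$$\sum_ir_i^m\le D\,(2R'/c^2)^m.\tag{3}$$

*Step 4 (a new direction).* If $g_i$ has no collapsed partner, then $|U_i|=1=2^m(r_i/\sigma)^m$. Otherwise $r_i\ge\sigma$. Let $g'$ be a collapsed partner at distance $r_i$, and put $u=(g'-g_i)/r_i$. For every $g\in U_i$, condition (b) applied to $g'-g$ gives

$$\|P_gu\|\ge\gamma(1-c)-c\ge6c.$$

On the other hand, $\|P_gP_Wu\|=|A_gu|\le|Au|+c<3c$. Hence $u'=u-P_Wu$ satisfies $\|P_gu'\|\ge3c$ and $0<\|u'\|\le1$. For $W'=W+\mathbb Ru'$,

$$\operatorname{tr}(P_gP_{W'})=\operatorname{tr}(P_gP_W)+\frac{\|P_gu'\|^2}{\|u'\|^2}\ge\frac{(j+1)\gamma^2}8.$$

The cluster has diameter at most $r_i$, so the induction hypothesis gives $|U_i|\le C_{j+1}(r_i/\sigma)^m$. Summing over clusters and using (3) proves the claim. □

**Lemma 7 (Sets without frames).** *Let $\dim H\ge k+1$, and let $S\subset H$ be finite, $\sigma$-separated and free of $\sigma$-frames. Then (a) holds for every $\gamma$, with $D=D(k,\eta,\gamma)$, and (b) holds with $m=k-1$ and $\gamma=\eta/2$.*

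*Proof.* For (a), take a subset whose distances have ratio at most $64/\gamma^2$. Color its pairs so that squared distances of one color differ by a factor of at most $1+\eta/8$. The number of colors depends only on $\eta$ and $\gamma$. By Ramsey's theorem, a large enough subset contains $g_0,\dots,g_k$ whose squared distances all lie in $[t^2,(1+\eta/8)t^2]$ for some $t\ge\sigma$.

Write their squared-distance matrix as $t^2(\mathbf 1\mathbf 1^\top-I)+G$, where $|G_{ij}|\le\eta t^2/8$. Let $J=I-\mathbf 1\mathbf 1^\top/(k+1)$. The Gram matrix of the points about their centroid is

$$\tfrac12t^2J-\tfrac12JGJ.$$

Rows of $J$ have $\ell_1$ norm at most $2$, so the second term has entries of magnitude at most $\eta t^2/4$.

Move the centroid by $t/\sqrt{2(k+1)}$ in a direction orthogonal to the affine hull. The Gram matrix about the new point is $\frac12t^2I-\frac12JGJ$. Its diagonal entries are at least $t^2/4$, and its other entries have magnitude at most $\eta t^2/4$. This is a $\sigma$-frame, a contradiction.

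For (b), fix $g\in S$. Among the unit directions from $g$ to other points of $S$, choose a maximal family whose pairwise inner products have magnitude at most $\eta/2$.

Suppose the family contains $k$ directions, pointing to $g_1,\dots,g_k$. Take a unit vector $w$ orthogonal to them, and use the apex $g+(\eta\sigma/2)w$. The points $g,g_1,\dots,g_k$ are at distance at least $\eta\sigma/2$ from it. The normalized inner products have magnitude at most $\eta/2$ for pairs involving $g$, and at most $\eta/2+\eta^2/4\le\eta$ for the others. This is again a $\sigma$-frame.

The family therefore has at most $k-1$ members. Let $P_g$ project onto their span. By maximality, every direction $u$ from $g$ has $\|P_gu\|\ge\eta/2$. □

### B.2 Accuracy of the List

**Lemma 8 (Decoding).** *In the setting of Proposition 6, Decode always returns at most $CN$ functions and makes at most $CNb^2$ calls. If the advisor meets its assumption and $\|f-\mu\|\le R$, then with conditional probability at least $1-\zeta$ some output is within $\delta$ of $f$.*

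*Proof.* *Size and cost.* The list $S_{j+1}$ is $\sigma$-separated, has diameter at most $4R$, and contains no $\sigma$-frame. In the reliable case, step 3 also enforces (b) with $m=1$ and $\gamma=\sqrt\rho/2$. Lemma 7 and Theorem 5 give $|S_{j+1}|\le C2^{jm}$, whatever the responses.

At most $CNb$ tree nodes are therefore created in total. Each pruning test uses $b$ calls and deletes a leaf. This proves the bounds on size and calls.

For accuracy, suppose some $g\in S_j$ is within $r$ of $f$. We show that some member of $S_{j+1}$ is within $r/2$, except with small probability.

*Branching.* Consider a node $(g',r')$ with $t=\|f-g'\|\le r'$. Since $v\in[0,1]$, its response has $v\ge\rho/2$ with conditional probability at least $\rho/2$. In that event, one child has squared distance from $f$ at most

$$t^2-\rho r't+\tfrac\rho2r'^2\le(1-\rho/2)r'^2.$$

The inequality holds at $t=0$ and $t=r'$, and between them by convexity. Each tree rooted at $g$ thus has conditional probability at least $(\rho/2)^h$ of containing a leaf $g^*$ with

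$$\|f-g^*\|\le\tau:=\eta^2\sigma/2.$$

All $b$ trees fail with probability at most $\exp(-b(\rho/2)^h)$. Otherwise fix such a leaf. It is within $2R$ of $\mu$, so it enters $S$.

*Pruning.* The Gram matrix of a frame's unit vectors has norm at most $1+k\eta$. The scores therefore sum to at most $1+k\eta$, and the lowest is at most $\frac1{k+1}+\eta$.

Suppose $g^*$ belongs to the frame, with unit vector $u^*$. Its distance from the apex is at least $\tau/\eta$. So the direction $u$ from the apex to $f$ is defined, and the angle between $u$ and $u^*$ has sine at most $\eta$. The rank-one projections onto $u$ and $u^*$ differ in norm by this sine. Hence every response satisfies $\langle\Delta,u^*\rangle^2\ge v-\eta$.

By the Azuma–Hoeffding inequality, the average of $v$ over the test exceeds $\rho-\eta$, except with probability $e^{-2b\eta^2}$. The score of $g^*$ then exceeds $\rho-2\eta=\frac1{k+1}+\eta$, so $g^*$ survives.

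*The reliable step.* Suppose $\|g^*-g'\|\ge\sigma$, and let $\Delta$ be the response at $g'$. Since $\tau\le\sqrt\rho\,\sigma/4$,

$$|\langle\Delta,g^*-g'\rangle|\ge\sqrt\rho\,\|f-g'\|-\tau\ge\sqrt\rho\,\|g^*-g'\|-2\tau\ge\tfrac12\sqrt\rho\,\|g^*-g'\|.$$

So $g^*$ survives step 3 as well.

*Thinning.* Some member of $S_{j+1}$ is within $\sigma+\tau\le r/2$ of $f$.

There are at most $CNb$ branching steps and tests, each failing with probability at most $e^{-b/C}$. These constants do not depend on $C_0$. For large $C_0$, the total failure probability is at most $\zeta$. □

*Proof of Proposition 6.* Given $\Delta_j$ and the past, the estimate (2) has mean $\theta_j=\langle f-\mu_{j-1},\Delta_j\rangle$. Its variance is at most $2/n_j$, because $\mathbb E[y^2\mid x]\le2$. By Pythagoras,

$$\|f-\mu_j\|^2=(1-v_j)\|f-\mu_{j-1}\|^2+(\hat\theta_j-\theta_j)^2.$$

Thus $e_j=\mathbb E\|f-\mu_j\|^2$ satisfies $e_j\le(1-\rho)e_{j-1}+\frac\rho2\lambda^j$. Since $e_0\le1$, induction gives $e_j\le\lambda^j$.

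The first $j$ steps use at most $16\lambda^{-j}/\rho^2$ evaluations. If $J$ is the number of steps taken, then $16\lambda^{-J-1}/\rho^2>n$. Therefore

$$\mathbb E\|f-\mu\|^2\le\frac{32}{\rho^2n}=R^2.$$

Also $\lambda^{-J}\le n$, so this stage makes $O(\log n)$ calls.

Run $l$ of Decode has $N=(2/3)^{lm}L$. Summing Lemma 8 over $l$ gives the stated list size and number of calls.

Let $l^*$ be the least $l\ge0$ with $\|f-\mu\|\le2^lR$. If run $l^*$ is omitted, $\mu$ itself is within $3^{l^*}\delta$ of $f$. Otherwise that run reaches this accuracy with conditional probability at least $1-\zeta$, and $\mu$ remains available if it fails. Markov's inequality gives $\mathbb P(l^*\ge l)\le4^{1-l}$. Hence

$$\mathbb E\min_{g\in\mathcal L}\|f-g\|\le\delta\Big(1+\sum_{l\ge1}3^l4^{1-l}\Big)+\zeta R=14\delta.\qquad\square$$

### B.3 From List Accuracy to Regret

For all $f,g\in\mathcal F$ we have $\|f-g\|_\infty\le\omega(\|f-g\|)$, where

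$$\omega(t)=\sqrt K\,t\quad\text{(finite pool)},\qquad\omega(t)=Ct^{\frac{2\nu}{2\nu+d}}\quad\text{(Matérn class)}.$$

The first bound is immediate. For the second, the RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$ (Kanagawa et al., 2018, Example 2.6). Extend $f-g$ to $\mathbb R^d$ by Stein's operator (Stein, 1970, Chapter VI). It is bounded on $L^2$ and, by interpolation, on this Sobolev space. Splitting the Fourier integral at frequency $\Omega$ and applying Cauchy–Schwarz gives

$$\|f-g\|_\infty\le C\big(\Omega^{d/2}\|f-g\|+\Omega^{-\nu}\big).$$

Optimizing over $\Omega$ yields $\omega$.

*Proof of the upper bounds in Theorems 1–3.* We may assume $\rho\le1/2$, since lowering $\rho$ weakens the assumption. The class $\mathcal F$ is closed and convex in $H$, so projecting $g$ onto it does not increase the distance to $f$. The arm $x_g$ therefore satisfies $f(x_g)-\min f\le2\omega(\|f-g\|)$.

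On $A$ arms with unit sub-Gaussian noise, MOSS has regret over $t$ rounds at most $39\sqrt{At}$ plus the sum of the gaps (Lattimore & Szepesvári, 2020, Theorem 9.1). Our gaps are at most $2$, so its regret is at most $41\sqrt{At}$. This is trivially true when $A>t$.

For $n\le T/2$, Proposition 6 and concavity of $\omega$ now bound the simple regret by

$$B=C\Big(\omega\big(n^{-1/2}L^{-1/m}\big)+\sqrt{L/T}\Big),\tag{4}$$

and the cumulative regret by $2n+TB$. Put $\alpha=m/(m+2)$, so that $\frac12+\frac1m=\frac1{2\alpha}$. This $\alpha$ equals $\frac{k-1}{k+1}$ in general and $\frac13$ in the reliable case.

For the finite pool, take $n=\lfloor T/2\rfloor$ and $L=K^\alpha$. Both terms of (4) have order $\sqrt{K^\alpha/T}$.

For the Matérn class, put $\epsilon=T^{-\nu/(2\nu+d')}$ and $L=\epsilon^2T=\epsilon^{-d'/\nu}$, with the following choices.

- For simple regret, take $d'=\alpha d$ and $n=\lfloor T/2\rfloor$. Then $n^{-1/2}L^{-1/m}\le C\epsilon L^{-1/(2\alpha)}=C\epsilon^{1+d/(2\nu)}$.
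- For cumulative regret, take $d'=\alpha(d+\nu)$ and $n=\lceil\epsilon T\rceil$. Then $n^{-1/2}L^{-1/m}\le\epsilon^{1/2}L^{-1/(2\alpha)}=\epsilon^{1+d/(2\nu)}$.

In both cases $B\le C\epsilon$, which gives the stated rates. The number of calls is $O(\epsilon^2T\log^2T)=o(T)$.

If $\alpha(d+\nu)>d$, use instead the advice-free cumulative bound $\tilde O(T^{(\nu+d)/(2\nu+d)})$ of Li & Scarlett (2022). For $\nu\le1/2$, this bound follows from MOSS on a grid, since $f$ is $\nu$-Hölder. □

*Proof of Corollary 4.* Let optimizer $1$ be $\mathcal B$. Let optimizers $2,3,\dots$ enumerate ListBO, tuned for simple regret, over all rational values in $(0,1/2]$ and both reliability modes.

For each $j$ with $T_j=\lfloor T/(4j^2)\rfloor\ge1$, run optimizer $j$ with budget $T_j$. It may recommend any point if its budget is too small. Evaluate its recommendation $\hat x_j$ another $T_j$ times. This uses at most $T$ evaluations in total.

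Write the resulting sample mean as $f(\hat x_j)+Z_j/\sqrt{T_j}$, with $Z_j$ standard normal. Choose the index $\hat\jmath$ that minimizes the sample mean plus $j/\sqrt{T_j}$. For every $j$ that was run,

$$f(\hat x_{\hat\jmath})\le f(\hat x_j)+\frac{Z_j+j}{\sqrt{T_j}}+\sum_l\frac{(-Z_l-l)_+}{\sqrt{T_l}}.$$

We have $T_l\ge T/(8l^2)$ and $\mathbb E(-Z_l-l)_+\le e^{-l^2/2}$. The expected excess over optimizer $j$ is therefore $O(j^2/\sqrt T)$.

Taking $j=1$ gives robustness. For adaptation, we may assume $\rho\le1/2$. Take a fixed $j$ with the correct mode and a rational value in $(\frac1{k+1},\rho]$. □

### B.4 Advisors That Ignore the Objective

Call $Z\subset H$ *hidden at level $\rho$* if, for every $\mu\in H$, there is a random unit vector $\Delta$ with

$$\mathbb E\langle\Delta,z-\mu\rangle^2\ge\rho\|z-\mu\|^2\qquad\text{for all }z\in Z.$$

Call it *reliably hidden* if $\Delta$ can be chosen deterministic. Returning $\mu+\Delta$ then defines one advisor that is valid for every objective in $Z$. Both properties are preserved by translation and scaling.

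**Lemma 9 (Hidden sets).** *In each case below, there is a $1$-separated set $Z$ containing $0$ that has at least $L+1$ points of norm at most $CL^{1/m}$, for every integer $L\ge1$.*

*(i) $m=k-1$, $Z$ lies in any prescribed subspace $E$ of dimension $k-1$, and $Z$ is hidden at level $1/k$.*

*(ii) $m\in(0,1)$, $Z$ lies in any prescribed subspace $E$ of dimension one, and $Z$ is reliably hidden at a positive level depending only on $m$.*

*Proof.* For (i), take the integer lattice in an orthonormal basis of $E$. Draw $\Delta$ uniformly from an orthonormal basis of $E+\mathbb R\mu$. This space contains every $z-\mu$ and has dimension at most $k$.

For (ii), let $\phi$ be a unit vector of $E$. Choose an integer $q\ge3$ with $\log(q-1)/\log q\ge m$. Let $Z$ consist of the points $z\phi$, where $z$ is a nonnegative integer with no base-$q$ digit equal to $q-1$. There are $(q-1)^j$ such integers below $q^j$, which gives the norm bound.

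Write $\mu=t\phi+rw$, where $r\ge0$ and $w$ is a unit vector orthogonal to $\phi$. If $r=0$, use $\Delta=\phi$. Otherwise choose $j\in\mathbb Z$ with $q^j\le r<q^{j+1}$.

The interval $[t-r,t+r]$ contains some $[pq^j,(p+1)q^j]$ with $p\in\mathbb Z$. Divide the latter into $q$ equal parts. The interior of the last part contains no admissible $z$. For $j\ge1$ this is the digit restriction, and for $j\le0$ it contains no integer. Its midpoint $t'$ thus satisfies $|z-t'|\ge r/(2q^2)$ for every admissible $z$.

Let $\Delta$ be the unit vector along $r\phi+(t'-t)w$. Then

$$|\langle\Delta,z\phi-\mu\rangle|\ge\frac{|z-t'|}{\sqrt2},\qquad\|z\phi-\mu\|\le|z-t'|+2r\le(1+4q^2)|z-t'|.$$

So $Z$ is reliably hidden at level $\frac12(1+4q^2)^{-2}$. □

**Lemma 10 (Adding bumps).** *Let $z_0,\dots,z_L$ be $1$-separated and hidden at level $\rho'>\rho$. There is $M=M(\rho,\rho')$ such that, for any $f_0\in H$, $\beta>0$ and $\psi_i\in H$ with $\|\psi_i\|\le\beta$, the functions*

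$$F_i=f_0+M\beta z_i-\psi_i,\qquad i=0,\dots,L,\tag{5}$$

*are hidden at level $\rho$. Reliability is preserved.*

*Proof.* Given $\mu$, let $F_j$ be a nearest member. Choose $\Delta$ for the translated and scaled set $\tilde F_i=F_j+M\beta(z_i-z_j)$. This choice is valid for $F_j=\tilde F_j$. For $i\ne j$,

$$\|F_i-\tilde F_i\|\le2\beta,\qquad\|F_i-\mu\|\ge\tfrac12\|F_i-F_j\|\ge\tfrac12(M-2)\beta.$$

The seminorm $p(g)=(\mathbb E\langle\Delta,g\rangle^2)^{1/2}$ is at most $\|g\|$. Hence

$$p(F_i-\mu)\ge\sqrt{\rho'}\,\|\tilde F_i-\mu\|-2\beta\ge\Big(\sqrt{\rho'}-\frac8{M-2}\Big)\|F_i-\mu\|.$$

The last factor is at least $\sqrt\rho$ for large $M$. □

### B.5 Lower Bounds

We use the family (5) with $z_0=0$ and $\psi_0=0$, so that $F_0=f_0$. Let $\mathcal X_1,\mathcal X_2\subset\mathcal X$ be disjoint, and require the following.

- The function $f_0\ge0$ vanishes on $\mathcal X_1$ and equals a constant $c_0\in(0,1/2]$ on $\mathcal X_2$.
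- The $z_i$ vanish outside $\mathcal X_2$, and $s=\max_i\|M\beta z_i\|_\infty\le c_0$.
- The bumps $\psi_1,\dots,\psi_L\ge0$ have maximum $\epsilon$ and disjoint supports in $\mathcal X_1$.

**Lemma 11 (Testing).** *Suppose this family lies in $\mathcal F$ and is hidden at level $\rho$, with $L\ge8$ and $\epsilon^2T\le L/16$. If $Ts^2\le1/8$, then $\mathsf{SR}_T(\rho)\ge\epsilon/2$. If $\epsilon Ts^2\le1/8$, then $\mathsf{CR}_T(\rho)\ge c_0\epsilon T$. For a reliably hidden family, these bounds hold against reliable advisors.*

*Proof.* Use the same advisor for every $F_i$. The optimizer could simulate it, so it suffices to consider a randomized optimizer without advice. Let $\mathbb P_i$ be its law under $F_i$. Let $N_i$ count evaluations in $\operatorname{supp}\psi_i$, and let $N_*$ count those in $\mathcal X_2$. By averaging, some $i\ge1$ satisfies

$$\mathbb E_0N_i/T+\mathbb P_0(\hat x\in\operatorname{supp}\psi_i)\le2/L\le1/4.$$

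Suppose $s^2\mathbb E_0N_*\le1/8$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac12\big(s^2\mathbb E_0N_*+\epsilon^2\mathbb E_0N_i\big)\le1/8.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_iN_i\le T/2$ and $\mathbb P_i(\hat x\in\operatorname{supp}\psi_i)\le1/2$. Now $\min F_i=-\epsilon$, while $F_i\ge0$ outside $\operatorname{supp}\psi_i$. The simple and cumulative regrets under $F_i$ are therefore at least $\epsilon/2$ and $\epsilon T/2$.

The first claim follows because $N_*\le T$. For the second, the argument applies if $\mathbb E_0N_*\le\epsilon T$. Otherwise the cumulative regret under $F_0$ is at least $c_0\epsilon T$. □

*Proof of the lower bounds in Theorems 1–3.* For Theorems 1 and 2, use Lemma 9(i). Lemma 10 applies because $\rho<1/k$. For Theorem 3, use Lemma 9(ii) with $m=2\alpha/(1-\alpha)$, and take $\rho$ below the resulting level. In each case $\alpha=m/(m+2)$, and we may choose $\|z_i\|\le CL^{1/m}$. It remains to choose $E$, $f_0$ and the bumps. Below, $\kappa>0$ is a sufficiently small constant.

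*Finite pool.* Let $\mathcal X_2$ consist of $\dim E$ groups of $\lfloor K/(2\dim E)\rfloor$ points, and let $\mathcal X_1$ be its complement. Let the group indicators span $E$, so that $\|z\|_\infty\le C\|z\|$ on $E$. Take $c_0=1/2$ and

$$L=\lfloor K^\alpha\rfloor,\qquad\epsilon=\kappa\sqrt{L/T}.$$

For large $K$ we have $8\le L\le K/2$. Let the $\psi_i$ be $\epsilon$ times the indicators of distinct points of $\mathcal X_1$, so that $\beta=\epsilon/\sqrt K$. Then

$$Ts^2\le CT\beta^2L^{2/m}=C\kappa^2L^{1/\alpha}/K\le C\kappa^2.$$

Also $\epsilon\le\kappa$, because $T\ge K^\alpha$. For small $\kappa$, the family lies in $[-1,1]^K$ and Lemma 11 applies.

*Matérn class.* Let $\mathcal X_1$ and $\mathcal X_2$ be the first and last thirds of the cube along one coordinate. Fix a smooth $f_0$ as required, of RKHS norm at most $1/3$. Let $E$ be spanned by fixed smooth functions supported in $\mathcal X_2$. All norms on $E$ are equivalent, so both $s$ and the RKHS norms of $M\beta z_i$ are at most $C\beta L^{1/m}$.

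Let $d'$ be $d_{\rm s}$ or $d_{\rm c}$, and set

$$\epsilon_0=T^{-\nu/(2\nu+d')},\qquad L=\lceil\epsilon_0^2T\rceil=\lceil\epsilon_0^{-d'/\nu}\rceil,\qquad\epsilon=\kappa\epsilon_0.$$

We use scaled bumps, as in the advice-free lower bound of Scarlett et al. (2017). By Sobolev scaling, a fixed smooth compactly supported bump, rescaled to height $\epsilon$ and width $w\le1$, has RKHS norm at most $C\epsilon w^{-\nu}$. Taking $w=(3C\epsilon)^{1/\nu}$ makes this at most $1/3$ and permits $\beta\le C\epsilon^{1+d/(2\nu)}$.

Order $(\kappa\epsilon_0)^{-d/\nu}$ such bumps fit disjointly in $\mathcal X_1$. Since $d'\le d$, this is at least $L$ for small $\kappa$ and large $T$. Moreover,

$$T\big(\beta L^{1/m}\big)^2\le C\kappa^2\epsilon_0^{d/\nu}L^{1/\alpha}\le C\kappa^2\epsilon_0^{(d-d'/\alpha)/\nu}.$$

For $d'=\alpha d$, this gives $Ts^2\le C\kappa^2$. For $d'\le\alpha(d+\nu)$, it gives $\epsilon Ts^2\le C\kappa^3$.

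In both cases $\beta L^{1/m}\le C(\epsilon_0T)^{-1/2}\to0$. For large $T$, the family therefore lies in the unit ball, with $s\le c_0$ and $L\ge8$. Finally, $\epsilon^2T\le\kappa^2L$. Lemma 11 gives both lower bounds. □
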